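\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A One-Step Proof of the Rates for Stochastic\\ Variance-Reduced Difference-of-Convex Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Nguyen, Yurtsever, Sra and Toh that DCA-PAGE finds an $\varepsilon$-critical point of a finite-sum difference-of-convex program with $\mathcal{O}(N+N^{1/2}\varepsilon^{-2})$ gradient computations. The proof examines only the randomly chosen step that produces the output. At that step the gradient error is, in mean square, at most a fixed multiple of the step length, and the argument for deterministic DCA then applies. No Lyapunov function or tuning parameter is needed, and the original iteration bound is recovered with its constant. The online and gap-function rates follow from the same inequalities. We also treat the smallest admissible minibatch size, where the original argument gives no bound.
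\end{abstract}

\section{INTRODUCTION}
Consider the difference-of-convex (DC) program
\begin{equation}
\min_{x\in\R^n} F(x)=G(x)-H(x)+r_1(x)-r_2(x). \tag{M}\label{eq:M}
\end{equation}
Here $H=\frac1N\sum_{i=1}^N h_i$, the functions $G,h_i:\R^n\to\R$ are convex, each $h_i$ is differentiable, and $r_1,r_2:\R^n\to\R\cup\{+\infty\}$ are proper, closed and convex. In the online version, $H$ is the expectation of a random function $h_i$.

The DC algorithm (DCA) \cite{tao} repeatedly minimizes $F$ with $H+r_2$ replaced by an affine minorant. Nguyen, Yurtsever, Sra and Toh \cite{nyst} introduced DCA-PAGE, which estimates the slope of that minorant by PAGE \cite{page}. Their main result \cite[Theorem 8]{nyst} lowers the gradient complexity for \eqref{eq:M} from $\mathcal{O}(N+N^{2/3}\varepsilon^{-2})$ \cite{lethi} to $\mathcal{O}(N+N^{1/2}\varepsilon^{-2})$.

Their proof introduces a free parameter into the descent inequality. It combines the result with the PAGE error recursion to form a Lyapunov function, and tunes the parameter to bound the steps. It then sums the error recursion a second time to bound the distance to criticality. We show that the Lyapunov construction can be removed altogether. Let $S$ and $V$ be the root-mean-square step length and gradient error at the output step. Then
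\[
V\le\kappa S,\qquad \frac\rho2S^2-VS\le\frac{\Delta_0}{T},\qquad d(\hat x)\le \bar LS+V,
\]
with the constants defined below. Each inequality takes a few lines, and substituting the first into the other two proves the theorem.

\subsection{Contributions}
\begin{itemize}
\item Simpler Proof: We prove the finite-sum theorem directly from the definitions (Theorem~\ref{thm:main}). Appendix~\ref{app:main} is the entire proof, and Table~\ref{tab} compares it with the original.
\item Full Minibatch Range: A separate short argument gives the rate, with one absolute constant, for every minibatch size admitted in \cite{nyst} (Proposition~\ref{prop:edge}). An example shows that some lower bound on this size is necessary.
\item Online Setting and Gap Function: These rates need only one extra term in the bound on $V$ (Theorems~\ref{thm:online} and~\ref{thm:gap}). The additive term of order $1/p$ in the online iteration bound of \cite{nyst} disappears.
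\end{itemize}

\begin{table}[ht]
\caption{Two Proofs of the Finite-Sum Theorem}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{nyst} & Appendix~\ref{app:main}\\
\hline
Lyapunov function & yes & no\\
Parameter to be tuned & yes & no\\
Uses of the error recursion & two & one\\
PAGE variance bound & cited & proved\\
Constant in \eqref{eq:T} & $8$ & $8$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The Lyapunov function of \cite{nyst} comes from the analysis of PAGE for smooth problems \cite{page}. The short expositions \cite{li,lodhi} also use it, and \cite{condat} develops a refined one. Other variance-reduced methods for DC and related problems appear in \cite{lethi,phan,chayti}. For deterministic DCA, Gratton and Toint \cite{gratton} give a short proof from sufficient decrease and a Lipschitz bound on the residual. Ours reduces to that kind of argument when $V=0$.

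The ingredients of our main proof are known, and we rederive each one. The descent inequality goes back to \cite{tao}, and the variance computation to SARAH, SPIDER and PAGE \cite{sarah,spider,page}. The inexact descent and residual inequalities occur in \cite{nyst}, and $V\le\kappa S$ is equivalent to its Corollary~19, which is used there only after the steps have been bounded. Absorbing summed errors into summed steps is familiar from methods with fixed epochs \cite{spiderboost,xu}. The random output follows \cite{ghadimi}, and \cite{scsg} evaluates recursions at a random (geometric) index. What we add is the observation that, for DCA-PAGE, these ingredients combine at the output step through a single Cauchy--Schwarz inequality.

\subsection{Notations}
Norms are Euclidean, and $\partial$ is the convex subdifferential. We write $\varphi=G+r_1$ and $\psi=H+r_2$, so that $F=\varphi-\psi$. We set $F^*=\inf F$ and $\Delta_0=F(x^0)-F^*$, both assumed finite. The symbol $\E_i$ denotes expectation over one sample.

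\section{PRELIMINARIES}
The hypotheses and the optimality measure are those of \cite{nyst}. Recall that a $\mu$-strongly convex function $f$ satisfies
\[
f(y)\ge f(x)+\inner{v}{y-x}+\frac\mu2\|y-x\|^2
\]
for all $x,y$ and all $v\in\partial f(x)$.

\begin{assumption}\label{a:sc}
The functions $\varphi$ and $\psi$ are strongly convex with moduli $\rho_\varphi>0$ and $\rho_\psi\ge0$. We put $\rho=\rho_\varphi+\rho_\psi$.
\end{assumption}

\begin{assumption}\label{a:avg}
For some $L>0$ and all $x,y\in\R^n$,
\[
\E_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le L^2\|x-y\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a:r2}
The function $r_2$ is differentiable on $\R^n$, and $\nabla r_2$ is $L_{r_2}$-Lipschitz.
\end{assumption}

By Jensen's inequality $\nabla H$ is $L$-Lipschitz. Hence $\nabla\psi$ is Lipschitz with constant $\bar L=L+L_{r_2}$.

\begin{definition}[Critical Distance]
For a random point $\hat x$, let
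\[
d(\hat x)=\E\,\dist\big(\nabla\psi(\hat x),\partial\varphi(\hat x)\big).
\]
We call $\hat x$ a DC $\varepsilon$-critical solution if $d(\hat x)\le\varepsilon$.
\end{definition}

\section{DCA-PAGE ALGORITHM}
Algorithm~\ref{alg} is the method of \cite{nyst}, indexed from $t=0$ as in the proofs there. Each coin toss and minibatch is independent of the past. Minibatches consist of i.i.d.\ samples, except that $b=N$ means the exact gradient. Drawing $I'$ without replacement only lowers the variance, so it is covered too. When $r_2$ is nonsmooth, $w^t$ is given by a fixed measurable selection, assumed to exist.

\begin{algorithm}[ht]
\caption{DCA-PAGE \cite{nyst}}\label{alg}
\KwIn{$x^0\in\operatorname{dom}r_1$, sizes $|I|=b$ and $|I'|=b'$, probability $p\in(0,1]$, horizon $T\ge1$.}
$g^0=\frac1b\sum_{i\in I}\nabla h_i(x^0)$\;
\For{$t=0,\dots,T-1$}{
Take $w^t\in\partial r_2(x^t)$\;
$x^{t+1}=\arg\min_x\ \varphi(x)-\inner{g^t+w^t}{x}$\;
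With probability $p$, \emph{refresh}: $g^{t+1}=\frac1b\sum_{i\in I}\nabla h_i(x^{t+1})$\;
Otherwise: $g^{t+1}=g^t+\frac1{b'}\sum_{i\in I'}\big(\nabla h_i(x^{t+1})-\nabla h_i(x^t)\big)$\;
}
\KwOut{$\hat x=x^{\tau+1}$, with $\tau$ uniform on $\{0,\dots,T-1\}$ and independent of the run.}
\end{algorithm}

The expected number of gradient computations is $b+T(pb+(1-p)b')$. As in \cite{nyst}, a gradient difference counts once. Counting it twice at most doubles the total.

\section{CONVERGENCE ANALYSIS}
Denote the step and the gradient error by
\[
s^t=x^{t+1}-x^t,\qquad e^t=g^t-\nabla H(x^t),
\]
and define $S,V,\kappa\ge0$ by
\[
S^2=\E\|s^\tau\|^2,\quad V^2=\E\|e^\tau\|^2,\quad \kappa^2=\frac{(1-p)L^2}{pb'}.
\]
The expectations are over both the run and $\tau$.

\begin{lemma}\label{lem}
Under Assumptions~\ref{a:sc}--\ref{a:r2}, with $b=N$,
\begin{align}
V&\le\kappa S,\label{eq:a}\\
\tfrac\rho2S^2-VS&\le\Delta_0/T,\label{eq:b}\\
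d(\hat x)&\le\bar LS+V.\label{eq:c}
\end{align}
\end{lemma}

\subsection{Finite-sum Setting}
Substituting \eqref{eq:a} into \eqref{eq:b} and \eqref{eq:c} gives the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:sc}--\ref{a:r2} hold, with $b=N$ and $\kappa<\rho/2$. Then
\begin{equation}\label{eq:rate}
d(\hat x)^2\le\frac{(\bar L+\kappa)^2}{\rho/2-\kappa}\cdot\frac{\Delta_0}{T}.
\end{equation}
If $\kappa\le\rho/4$, then $\hat x$ is a DC $\varepsilon$-critical solution whenever
\begin{equation}\label{eq:T}
T\ge\frac{8\Delta_0}{\varepsilon^2\rho}\left((L+L_{r_2})^2+\frac{(1-p)L^2}{pb'}\right).
\end{equation}
If also $p=N^{-1/2}$ and $b'\le\lceil N^{1/2}\rceil$, the least such $T$ gives
\[
b+T(pb+(1-p)b')=\mathcal{O}\big(N+N^{1/2}\varepsilon^{-2}\big).
\]
\end{theorem}

\textbf{Conditions for $b'$.} Theorem~8 of \cite{nyst} is accompanied by the requirement
\begin{equation}\label{eq:cond}
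b'\ge\frac{4(1-p)L^2}{p\rho^2},\quad\text{that is,}\quad\kappa\le\frac\rho2 .
\end{equation}
Its proof obtains the constant $8$ by choosing $\kappa=\rho/4$, and asserts the result up to a constant for the other sizes satisfying \eqref{eq:cond}. Theorem~\ref{thm:main} gives both conclusions when $\kappa<\rho/2$. At $\kappa=\rho/2$ the guaranteed decrease of the Lyapunov function in \cite{nyst} is zero, and \eqref{eq:rate} degenerates as well. The assertion is nevertheless true there, as a first-moment version of our argument shows.

\begin{proposition}\label{prop:edge}
Let Assumptions~\ref{a:sc}--\ref{a:r2} hold, with $b=N$ and $\kappa\le\rho/2$. Then
\[
d(\hat x)^2\le\frac{(12\bar L+5\rho)^2\Delta_0}{\rho T}.
\]
For $\rho/4<\kappa\le\rho/2$, the iteration and gradient counts of Theorem~\ref{thm:main} therefore hold with $544$ in place of $8$.
\end{proposition}

We do not claim the constant $8$ for $\kappa>\rho/4$, where \cite{nyst} does not derive it either.

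\begin{remark}\label{rem:ex}
Some lower bound on $b'$ is necessary. There is a quadratic instance satisfying Assumptions~\ref{a:sc}--\ref{a:r2}, with $b=N$, $p=N^{-1/2}$ and $b'=1$, for which $d(\hat x)\to\infty$ as $T\to\infty$.
\end{remark}

\subsection{Online Setting}
Now $\E_i\nabla h_i=\nabla H$, and a refresh uses $b$ i.i.d.\ samples.

\begin{assumption}\label{a:var}
For all $x$, $\E_i\|\nabla h_i(x)-\nabla H(x)\|^2\le\sigma^2$.
\end{assumption}

Put $\nu^2=\sigma^2/b$. The only change to Lemma~\ref{lem} is that \eqref{eq:a} becomes $V^2\le\kappa^2S^2+\nu^2$.

\begin{theorem}\label{thm:online}
Let Assumptions~\ref{a:sc}--\ref{a:r2} and~\ref{a:var} hold, with $0<\kappa\le\rho/4$. Then
\begin{equation}\label{eq:online}
d(\hat x)^2\le\frac{8(\bar L^2+\kappa^2)}{\rho}\left(\frac{\Delta_0}{T}+\frac{\nu^2}{2\kappa}\right)+2\nu^2 .
\end{equation}
In particular, let $C=\bar L^2+L^2$ and $\alpha=\frac{\rho L}{4(4C+\rho L)}$. Suppose that $b=\lceil\sigma^2/(\alpha\varepsilon^2)\rceil\ge2$, $p=b^{-1/2}$ and $b^{1/2}-1\le b'\le b^{1/2}$. Then $d(\hat x)\le\varepsilon$ whenever $T\ge16C\Delta_0/(\varepsilon^2\rho)$. The least such $T$ costs $\mathcal{O}(b+b^{1/2}\varepsilon^{-2})$ gradient computations.
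\end{theorem}

This covers the choice $b'=b^{1/2}$, $\kappa=\rho/4$ made in the proof of \cite[Theorem 10]{nyst}.

\section{GAP FUNCTION AND REFINED ANALYSIS}
Without Assumption~\ref{a:r2}, the following quantity is used in \cite{nyst}.

\begin{definition}[Gap Function]
For $t\ge0$, let
\begin{align*}
\gap(x^{t+1})=\max_x\big\{&\varphi(x^{t+1})-\varphi(x)\\
&-\inner{\nabla H(x^t)+w^t}{x^{t+1}-x}\big\}.
\end{align*}
\end{definition}

One bound gives the rates of \cite[Theorems 14 and 15]{nyst}.

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{a:sc} and~\ref{a:avg} hold, with $0<\kappa\le\rho/4$. Take $\nu=0$ if $b=N$, and $\nu^2=\sigma^2/b$ in the online setting under Assumption~\ref{a:var}. Then
\[
\E\gap(\hat x)\le\frac{2\kappa^2\Delta_0}{\rho_\varphi\rho T}+\frac{3\nu^2}{4\rho_\varphi}.
\]
Suppose that $p=b^{-1/2}$ and $b'\le\lceil b^{1/2}\rceil$, and in the online setting that $b\ge3\sigma^2/(2\rho_\varphi\varepsilon)$. Then $\E\gap(\hat x)\le\varepsilon$ is reached with $\mathcal{O}(b+b^{1/2}\varepsilon^{-1})$ gradient computations.
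\end{theorem}

\begin{remark}
Chayti and Jaggi \cite{chayti} point out that this gap vanishes along every exact DCA trajectory. Theorem~\ref{thm:gap} therefore measures how well the exact subproblem is solved, and does not by itself certify criticality.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}
At its output step, DCA-PAGE behaves in mean square like DCA with a gradient error of at most $\kappa$ times the step. This accounts for its finite-sum rate and, with one noise term, for its online rate. The proof of \eqref{eq:rate} uses the estimator only through \eqref{eq:a}, so it applies to any estimator with that property. The best constant as $\kappa$ approaches $\rho/2$ remains to be determined.

\onecolumn
\appendices

\section{Proof of Lemma~\ref{lem} and Theorem~\ref{thm:main}}\label{app:main}
A run has finitely many outcomes, so all expectations are finite. Since $\tau$ is uniform and independent of the run, any quantities $u_0,\dots,u_T$ determined by the run satisfy
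\begin{equation}\label{eq:shift}
\E[u_{\tau+1}-u_\tau]=\E[u_T-u_0]/T .
\end{equation}

\emph{Proof of \eqref{eq:a}.} Let $\E_t$ denote expectation given the run up to the computation of $x^{t+1}$. A refresh gives $e^{t+1}=0$. Otherwise $e^{t+1}-e^t$ is the average of $b'$ independent centered copies of $\nabla h_i(x^{t+1})-\nabla h_i(x^t)$, so Assumption~\ref{a:avg} gives
\begin{equation}\label{eq:var}
\E_t\big[\|e^{t+1}\|^2\mid\text{no refresh}\big]\le\|e^t\|^2+\frac{L^2}{b'}\|s^t\|^2 .
\end{equation}
As $e^0=0$, identity \eqref{eq:shift} with $u_t=\|e^t\|^2$ yields $V^2\le\E\|e^{\tau+1}\|^2\le(1-p)V^2+p\kappa^2S^2$. Hence $V\le\kappa S$.

\emph{Proof of \eqref{eq:b}.} We have $g^t+w^t\in\partial\varphi(x^{t+1})$ by optimality, and $\nabla H(x^t)+w^t\in\partial\psi(x^t)$. Strong convexity gives
\[
\varphi(x^t)-\varphi(x^{t+1})\ge-\inner{g^t+w^t}{s^t}+\frac{\rho_\varphi}2\|s^t\|^2,\qquad
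\psi(x^{t+1})-\psi(x^t)\ge\inner{\nabla H(x^t)+w^t}{s^t}+\frac{\rho_\psi}2\|s^t\|^2 .
\]
Their sum is
\begin{equation}\label{eq:desc}
F(x^t)-F(x^{t+1})\ge\frac\rho2\|s^t\|^2-\inner{e^t}{s^t}.
\end{equation}
At $t=\tau$ the left side has mean at most $\Delta_0/T$ by \eqref{eq:shift}, and $\E\inner{e^\tau}{s^\tau}\le VS$ by Cauchy--Schwarz.

\emph{Proof of \eqref{eq:c}.} The subgradient $g^t+w^t\in\partial\varphi(x^{t+1})$ equals $\nabla\psi(x^t)+e^t$. Therefore
\begin{equation}\label{eq:res}
d(\hat x)\le\E\|\nabla\psi(x^{\tau+1})-\nabla\psi(x^\tau)-e^\tau\|\le\bar L\,\E\|s^\tau\|+\E\|e^\tau\|\le\bar LS+V .
\end{equation}

\emph{Proof of Theorem~\ref{thm:main}.} The lemma gives $(\rho/2-\kappa)S^2\le\Delta_0/T$ and $d(\hat x)\le(\bar L+\kappa)S$, which is \eqref{eq:rate}. If $\kappa\le\rho/4$, then $\rho/2-\kappa\ge\rho/4$, and $(\bar L+\kappa)^2\le2(\bar L^2+\kappa^2)$ shows that \eqref{eq:T} suffices. The least such $T$ is $\mathcal{O}(1+\varepsilon^{-2})$ uniformly in $N$, because $\kappa\le\rho$. Each iteration costs $pN+(1-p)b'\le2N^{1/2}$ on average. \qed

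\section{Proof of Proposition~\ref{prop:edge}}
Fix $c>\sqrt{\rho\Delta_0/T}$ and let $z=\|\frac\rho2s^\tau-e^\tau\|$. By \eqref{eq:a} we have $V\le\rho S/2$. Then \eqref{eq:desc} and \eqref{eq:shift} give
\[
\E z^2=\frac{\rho^2}4S^2-\rho\,\E\inner{e^\tau}{s^\tau}+V^2\le\rho\Big(\frac\rho2S^2-\E\inner{e^\tau}{s^\tau}\Big)\le c^2 .
\]
We now repeat the proof of \eqref{eq:a} with $q_t=(c^2+\|e^t\|^2)^{1/2}$ in place of $\|e^t\|^2$. Jensen's inequality, \eqref{eq:var} and $\sqrt{q^2+a}\le q+a/(2q)$ give
\[
\E_t\,q_{t+1}\le pc+(1-p)\sqrt{q_t^2+L^2\|s^t\|^2/b'}\le pc+(1-p)q_t+p\,\frac{\kappa^2\|s^t\|^2}{2q_t}.
\]
Since $q_0=c\le q_T$, identity \eqref{eq:shift} gives $\E q_\tau\le\E q_{\tau+1}$. Moreover $\kappa\|s^\tau\|\le\frac\rho2\|s^\tau\|\le q_\tau+z$ and $q_\tau\ge c$. Hence
\[
\E q_\tau\le c+\E\frac{(q_\tau+z)^2}{2q_\tau}\le c+\frac12\E q_\tau+\E z+\frac{\E z^2}{2c}\le\frac12\E q_\tau+\frac52c .
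\]
It follows that $\E\|e^\tau\|\le\E q_\tau\le5c$ and $\E\|s^\tau\|\le\frac2\rho\E[q_\tau+z]\le12c/\rho$. The second inequality in \eqref{eq:res} now gives $d(\hat x)\le(12\bar L+5\rho)c/\rho$. Letting $c$ decrease to $\sqrt{\rho\Delta_0/T}$ proves the bound.

If $\kappa>\rho/4$, then $(12\bar L+5\rho)^2\le(12\bar L+20\kappa)^2\le544(\bar L^2+\kappa^2)$. The gradient count follows as in Appendix~\ref{app:main}. \qed

\section{The Example in Remark~\ref{rem:ex}}
Let $v_1,v_2,v_3\in\R^2$ be unit vectors at mutual angles of $120^\circ$. Take $N=144$, and let the $h_i$ consist of $48$ copies of each function $\frac9{10}\inner{v_j}{x}^2$. Let $G=\frac12\|x\|^2$, $r_1=r_2=0$, $p=1/12$, $b'=1$ and $x^0=v_1$. Then $H=\frac9{20}\|x\|^2$ and $F=\frac1{20}\|x\|^2$, so the assumptions hold. Also $x^{t+1}=g^t$ and $s^0=-v_1/10$, and the critical distance at $x$ is $\|x\|/10$.

Until the first refresh, $s^{t+1}=\frac95\inner{v_j}{s^t}v_j$ with $j$ uniform. Each such step is parallel to one of the three vectors, so its length is multiplied on average by $\frac95\cdot\frac13(1+\frac12+\frac12)=\frac65$. Restricting to runs with no refresh so far gives $\E\|s^t\|\ge\frac1{10}(\frac{11}{12}\cdot\frac65)^t=\frac1{10}(1.1)^t$. For $T\ge2$ we conclude that
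\[
d(\hat x)\ge\frac{\E\|x^{T-1}\|+\E\|x^T\|}{10T}\ge\frac{\E\|s^{T-1}\|}{10T}\ge\frac{(1.1)^{T-1}}{100T},
\]
which tends to infinity. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
A refresh, like the initialization, now has mean-square error at most $\nu^2$. With \eqref{eq:var} this gives
\begin{equation}\label{eq:rec}
\E\|e^{t+1}\|^2-\nu^2\le(1-p)\big(\E\|e^t\|^2-\nu^2\big)+p\kappa^2\,\E\|s^t\|^2 .
\end{equation}
Inequality \eqref{eq:desc} still holds, and it implies $F(x^{t+1})+\frac\rho4\|s^t\|^2\le F(x^t)+\|e^t\|^2/\rho$. Since $F\ge F^*$, induction with \eqref{eq:rec} shows that $F(x^t)$, $\|e^t\|^2$ and $\|s^t\|^2$ are integrable. The proofs of \eqref{eq:b} and \eqref{eq:c} are therefore unchanged.

Let $u_t=\max\{0,\E\|e^t\|^2-\nu^2\}$. Then $u_0=0$, so \eqref{eq:shift} and \eqref{eq:rec} give $\E u_\tau\le\E u_{\tau+1}\le(1-p)\E u_\tau+p\kappa^2S^2$. This proves the first inequality in
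\begin{equation}\label{eq:VS}
V^2\le\kappa^2S^2+\nu^2,\qquad S^2\le\frac4\rho\Big(\frac{\Delta_0}T+\frac{\nu^2}{2\kappa}\Big).
\end{equation}
The second follows from \eqref{eq:b} and $\kappa\le\rho/4$, because $2\kappa VS\le V^2+\kappa^2S^2\le2\kappa^2S^2+\nu^2$. Substituting \eqref{eq:VS} into $d(\hat x)^2\le2\bar L^2S^2+2V^2$ gives \eqref{eq:online}.

For the stated parameters, $\kappa^2=L^2(b^{1/2}-1)/b'$ lies in $[L^2/4,L^2]$, and $\nu^2\le\alpha\varepsilon^2$. Thus
\[
d(\hat x)^2\le\frac{8C\Delta_0}{\rho T}+\Big(\frac{8C}{\rho L}+2\Big)\alpha\varepsilon^2\le\frac{\varepsilon^2}2+\frac{\varepsilon^2}2 .
\]
The expected cost is at most $b+2b^{1/2}T$. \qed

\section{Proof of Theorem~\ref{thm:gap}}
Strong convexity of $\varphi$ at $x^{t+1}$, with the subgradient $g^t+w^t$, gives
\[
\gap(x^{t+1})\le\max_x\Big\{\inner{e^t}{x^{t+1}-x}-\frac{\rho_\varphi}2\|x^{t+1}-x\|^2\Big\}=\frac{\|e^t\|^2}{2\rho_\varphi}.
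\]
Hence $\E\gap(\hat x)\le V^2/(2\rho_\varphi)$. The derivation of \eqref{eq:VS} does not use Assumption~\ref{a:r2}, and it holds with $\nu=0$ when $b=N$. Since $\kappa\le\rho/4$, it yields $V^2\le4\kappa^2\Delta_0/(\rho T)+\frac32\nu^2$, which proves the bound.

When $b=N$, it suffices to take $T\ge2\kappa^2\Delta_0/(\rho_\varphi\rho\varepsilon)$. In the online setting the noise term is at most $\varepsilon/2$, and twice as many iterations suffice. In both cases the expected cost is at most $b+2b^{1/2}T$. \qed

\end{document}
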